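# Chain of Thought Offsets Attention Dilution at a Sharp Rate, and Non-Commutativity Costs One Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer that tracks states step by step fails once irrelevant clauses dilute its attention. We ask how much of this loss it can recover by thinking longer. Consider a depth-$D$ transformer that samples its output, has attention logits in an interval of length $\beta$, and writes $R$ symbols per clause of a LEGO problem. For polylogarithmic Lipschitz constants, we prove that the longest solvable problem has length
$$e^{\beta}\min\{R,e^{D\beta}\}^{1-1/D}$$
up to polylogarithmic factors, for every transitive group action. We then restrict the first layer to the variable-matching attention that gradient descent is known to learn on LEGO, and again determine the solvable length for every depth and budget. Now the algebra matters, through the commutator subgroup. With unlimited chain of thought and $D\ge2$, commutative actions are solvable up to length $e^{D\beta}$ and all others only up to $e^{(D-1)\beta}$. In between, the optimal accuracy is that of guessing within the correct commutator orbit.

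## 1 Introduction

Chain of thought (CoT) lets transformers of fixed depth perform sequential computations [MS24]. Huang, Wen, Singh, Chi and Chen [HWS+25] showed that gradient descent finds such a computation for LEGO state tracking [ZBB+22]. Their one-layer model retrieves each clause by matching a variable, and it generalizes to longer problems while its attention remains concentrated. They guarantee polynomial length generalization for simply transitive actions, and a doubling of length per training stage for the symmetric group.

These guarantees concern one CoT format, with one answer clause per predicate. A model with diluted attention has other options. It can look several times, take notes, or rewrite the prompt in a form that is easier to read. Each extra symbol gives another look at the prompt, but also becomes a distractor for all later steps. This tension leads to two questions.

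> **Research Questions**
> 1. *If attention cannot become sharper, how much longer a LEGO problem can be solved by thinking longer?*
> 2. *Does the algebra of the action still matter when the CoT format is free?*

Our contributions are as follows.

1. **An exchange rate between thinking and attention concentration.** We give matching bounds on the solvable length in terms of depth, logit range, CoT length and sampling temperature.
2. **An algebraic dichotomy that holds for every CoT format.** With a variable-matching first layer, the deciding property is commutativity. The size of the stabilizers plays no role.

### 1.1 Overview of Theoretical Results

Write $w=e^\beta$ for the largest ratio between two attention weights of one query. In this overview, Lipschitz constants are polylogarithmic and polylogarithmic factors are omitted.

**Result 1: The exchange rate depends on depth.**

**Theorem 1.1 (informal).** *With $R$ symbols per clause, depth-$D$ transformers can solve LEGO up to length $w\min\{R,w^D\}^{1-1/D}$. Beyond this length, their accuracy tends to chance.*

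Thus one layer gains nothing from thinking longer, and two layers gain a factor $\sqrt R$ until they reach length $w^2$. Depth alone does not help either, since at $R=1$ every fixed depth stops at $w$.

**Result 2: Non-commutativity costs one layer.**

**Theorem 1.2 (informal).** *Suppose that the first layer matches variables, $D\ge2$, and the CoT is unlimited. Commutative actions can be solved up to length $w^D$, and all other actions up to length $w^{D-1}$. Both lengths are optimal.*

The closest earlier limitations concern a single prediction. Hahn [Hah20] bounded the influence of one token on a softmax transformer, and Veličković et al. [VPBP24] showed that attention disperses on long inputs. Pasten et al. [PUJ+25] proved a continuity theorem for decoders. Qiao et al. [QYQG26] used vanishing influence to rule out Turing completeness under a confidence requirement. Such bounds leave open what many low-confidence steps can achieve together.

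On the CoT side, Amiri et al. [AHRH25] proved linear lower bounds on CoT length for hard attention, and Jiang et al. [JHZL25] proved Turing completeness for softmax transformers with deterministic decoding. Trained models have been observed to track quotients and cosets [ZL26], and accuracy bounds are known for networks that see only the multiset of actions [SMS26]. The models studied here do have access to the order. To our knowledge, neither the exchange rate nor the dichotomy was known.

## 2 Background

Let a finite group $G$ act transitively on a set $\mathcal Y$ of $n\ge2$ states. Its commutator subgroup $G'$ is normal, so all $G'$-orbits have the same size $n'$. We call the action *commutative* if $n'=1$. The multiset of actions in a word determines its product modulo $G'$. Together with the initial state, it therefore determines the $G'$-orbit of the final state.

Besides the Chernoff and Hoeffding bounds, we use one classical result.

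**Theorem 2.1 (Davis [Dav70]).** *There is a universal constant $C$ such that every martingale with $M_0=0$ satisfies*
$$\mathbb E|M_T|\le C\,\mathbb E\Big(\sum_{t\le T}(M_t-M_{t-1})^2\Big)^{1/2}.$$

## 3 Problem Formulation

Let $\mathcal X$ be a set of $d$ variables, with $d$ sufficiently large. Constants may depend on the depth $D$ and the group $G$, and on nothing else.

### 3.1 Data Distribution

We use the distribution of [HWS+25]. For a length $L<d$, draw distinct variables $x_0,\dots,x_L$ uniformly. Independently, draw $y_0\in\mathcal Y$ and $g_1,\dots,g_L\in G$ uniformly and independently.

Each clause occupies one position. The prompt consists of the predicates $z_s=(x_s,g_s,x_{s-1})$, meaning $x_s=g_s(x_{s-1})$, followed by $z_{L+1}=(x_0,y_0)$. The answer is $y_L=g_L\cdots g_1y_0$.

### 3.2 Transformer Architecture

The model may write symbols from any finite alphabet. We call $c_t=(t,z_t)$ the *label* of position $t$.

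**Definition 3.1.** Let $\beta\ge\log2$ and $\Lambda,B\ge1$. A *$(D,\beta,\Lambda,B)$-transformer* starts from $h_t^0=0$. Each head of layer $k\le D$ computes normalized weights and an output,
$$a_{ts}\propto\exp S(c_t,c_s,h_t^{k-1},h_s^{k-1})\quad(s\le t),\qquad o_t=\sum_{s\le t}a_{ts}V(c_s,h_s^{k-1}).$$
The layer sets $h_t^k=\Phi(c_t,h_t^{k-1},\mathbf o_t)$, where $\mathbf o_t$ lists the head outputs. The next symbol is sampled from
$$p(z)\propto\pi(z\mid c_t)\exp\big(B\,F_z(c_t,h_t^D)\big),$$
where $\pi$ is any probability kernel. The maps may vary across heads and layers, subject to two conditions:

- $S\in[0,\beta]$ and $\|V\|\le1$.
- $S,V,\Phi$ are $\Lambda$-Lipschitz in each vector argument, and every $F_z$ is 1-Lipschitz.

Hidden states range over subsets of arbitrary normed spaces. The map $\Phi$ accepts all head outputs of norm at most 1, and $\|\mathbf o_t\|$ is the mean of their norms.

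The dependence on labels is unrestricted, which accounts for token embeddings and positional encodings. The *gain* $B$ is proportional to the inverse sampling temperature.

The model of [HWS+25] has $D=\Lambda=1$, with clause embeddings divided by 5 and measured in $\ell_1$. If its feed-forward network has $m$ neurons per class and weights bounded by $W$, one can take $B=\max\{1,25mW\}$. This is polylogarithmic in $d$ in their setting.

### 3.3 Reasoning Budget and Accuracy

For $R\in[1,\infty]$, let $\mathrm{Acc}_{L,R}$ be the success probability of the best predictor of $y_L$ from the first $\lfloor RL\rfloor$ generated symbols. With $w=e^\beta$, define
$$H_D(R)=w\min\{R,w^D\}^{1-1/D},\qquad H_0(R)=0,\qquad \kappa=C\big(\Lambda^2(1+\beta)\big)^D,$$
where $C$ is a sufficiently large constant.

## 4 The Exchange Rate for General Attention

**Theorem 4.1.** *Let $L_\star=B^2H_D(R)$ and $2\le L<d$.*

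1. ***Chance accuracy beyond $L_\star$.*** *Every $(D,\beta,\Lambda,B)$-transformer satisfies*
$$\mathrm{Acc}_{L,R}\le\frac1n+\kappa\sqrt{L_\star/L}.$$
2. ***Success up to $L_\star$.*** *If $L\le L_\star$, some $(D,\beta,1,B\log^Cd)$-transformer outputs the final state with probability at least $1-1/d$ at each length up to $L$. It writes at most $RL\log^Cd$ symbols.*

The construction uses one head per layer, no positional encoding, and an alphabet of size $\mathrm{poly}(d)$. Its values and readouts are affine in the hidden state.

**Significance of the result.** For $D=1$, part 1 is a converse to the attention concentration principle of [HWS+25]. With $\beta=O(\log d)$ and polylogarithmic gain, their architecture is at chance beyond length $e^\beta\,\mathrm{polylog}(d)$, however it is trained and whatever it writes.

For $D\ge2$, part 2 shows that concentration on individual clauses is unnecessary. At length $L=w^D$, no generated symbol gives any clause more than $L^{-1+1/D}$ of its attention, yet the task is solved.

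## 5 Variable-Matching Attention and the Commutator Subgroup

**Definition 5.1.** A transformer is *matching* if every head of its first layer has the following properties.

- The value of a predicate $(x,g,x')$ at position $s$ has the form $v(s,x,x')+v'(g)$.
- The score given to a predicate does not depend on its action.
- Each query label selects at most five variables. Predicates containing none of them receive scores within $d^{-1/2}$ of each other.

Later layers are unrestricted. In [HWS+25], the first property follows from the concatenated clause embedding and the second from the block-sparse attention matrix. The third is the pattern obtained in their training analysis, where off-diagonal attention entries stay $\tilde O(1/d)$.

**Theorem 5.2.** *Let $2\le L<d$, and put*
$$L_{\rm ord}=B^2H_{D-1}(R)+Bw,\qquad L_{\rm ab}=L_{\rm ord}+B^2\min\{R,w^D\}.$$

1. ***Two ceilings.*** *Every matching $(D,\beta,\Lambda,B)$-transformer satisfies*
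$$\mathrm{Acc}_{L,R}\le\frac1{n'}+\kappa\sqrt{L_{\rm ord}/L}
\qquad\text{and}\qquad
\mathrm{Acc}_{L,R}\le\frac1n+\kappa\sqrt{L_{\rm ab}/L}.$$
2. ***Both lengths are attained.*** *If $L\le L_{\rm ord}$, the conclusion of Theorem 4.1(2) holds for a matching transformer. If $L\le L_{\rm ab}$, it holds for a matching transformer with the final state replaced by its $G'$-orbit.*

Guessing uniformly within the correct orbit has accuracy $1/n'$. So, up to polylogarithmic factors in the parameters, the optimal accuracy drops from $1$ to $1/n'$ at $L_{\rm ord}$, and then to $1/n$ at $L_{\rm ab}$. For the symmetries of a square acting on its vertices, the three levels are $1$, $1/2$ and $1/4$.

With unlimited CoT, the two theorems give these solvable lengths.

| First layer | Action | $D=1$ | $D\ge2$ |
|---|---|---|---|
| general | any | $B^2w$ | $B^2w^D$ |
| matching | commutative | $B^2w$ | $B^2w^D$ |
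| matching | non-commutative | $Bw$ | $B^2w^{D-1}$ |

**Which actions are hard?** The two actions in the experiments of [HWS+25], those of $C_6$ and $S_5$, fall on opposite sides. The dividing line, however, differs from the one in their training analysis. A non-abelian group acting on itself is simply transitive and lies on the hard side.

## 6 Proof Overview

### 6.1 Why Longer Reasoning Saturates

Hiding one clause makes the answer uniform. It changes the law of the CoT by at most a constant times the expected $\ell_2$ norm, over time, of its effect on the output logits. Square-sum accounting of this kind is familiar from the exponential mechanism and composition in differential privacy [MT07, DRV10].

The main step is to bound this effect for a typical clause. A path through $D$ layers from the prompt to position $RL$ must cross a gap of ratio $R^{1/D}$ in some layer. All clauses share the positions before that gap, so a typical clause has influence at most $wR^{-1/D}/L$ at each late position. Since attention rows sum to one, its influence summed over time is $O(R)$. The product of these two bounds is $wR^{1-1/D}/L$.

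For matching attention, we hide only the order of the actions in a short block. The first layer hardly notices, and the answer becomes uniform on a commutator orbit.

### 6.2 How to Reach the Limit

The model hashes the clauses into buckets and writes relay symbols, which carry each bucket across one gap per layer. It then measures random signed sums over each bucket, so that every step learns a little about many clauses. It records the signs and follows the LEGO chain using this record.

The last two steps borrow from count sketches [CCF02], one-bit compressed sensing [PV13], and reconstruction from noisy sums [DN03].

## 7 Conclusions and Discussions

We determined, up to polylogarithmic factors, how far longer reasoning can compensate for diluted attention on LEGO.

**Context rot.** In this model, two layers can offset a $k$-fold loss of attention contrast with $k^2$ times as much reasoning, up to length $w^2$. One layer cannot offset it.

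**Scope.** The upper bounds apply to any weights, but we do not show that training finds the constructions. Greedy decoding, top-$k$ sampling and sliding-window attention are outside Definition 3.1. We have not optimized the dependence on $D$ or $G$.

# Appendix: Complete Proofs

## A Upper Bounds on Accuracy

### A.1 Preliminaries

**Lemma A.1 (Rearrangements).** *There is a set $\mathcal W$ of nonempty words over $G$, all with the same multiset of letters, whose products list each element of $G'$ exactly once.*

*Proof.* Write each element of $G'$ as a nonempty product of commutators. The letters of each word split into pairs $(g,g^{-1})$. Append adjacent cancelling pairs until, for every $g$, all words have equally many pairs $(g,g^{-1})$. ∎

Let $b$ be the common length of these words, and let $\Gamma=5\Lambda^2$. Each of $L_\star,L_{\rm ord},L_{\rm ab}$ is at least $w$. The claimed upper bounds are therefore trivial unless
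$$L\ge2b(2\Gamma)^Dw,\tag{1}$$
which we assume. In particular, $L\ge\max\{w,40\}$.

Let $I$ be the set of integers in $(L/2,L]$, and let $\operatorname{avg}_i$ denote the mean over $i\in I$. For a vector indexed by positions, write
$$\|u\|_R=\Big(\sum_{L<t\le2RL}u_t^2\Big)^{1/2}.$$

Call a matrix $A$ *diffuse* if it is lower triangular, row-stochastic, and satisfies $A(t,s)\le w/t$. Given a prompt and a continuation, let $A_k$ be the attention matrix of layer $k$, averaged over heads. Extend it by uniform causal rows past the end of the text. Each $A_k$ is diffuse. Put
$$\Pi=(\mathrm{Id}+A_D)\cdots(\mathrm{Id}+A_2),$$
which is the identity if $D=1$. The symbol $\lesssim$ hides a factor $C(1+\beta)^D$.

### A.2 From Hidden States to Sampled Text

**Lemma A.2 (Sampling).** *Let $P,\tilde P$ be the laws of two autoregressive processes with the same kernel $\pi$. Suppose that, on each history, their output exponents at step $t$ differ by at most $\eta_t$ in every coordinate. The number $\eta_t$ may depend on the history. Then*
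$$\mathrm{TV}(P,\tilde P)\le C\,\mathbb E_P\Big(\sum_t\eta_t^2\Big)^{1/2}.$$

*Proof.* It suffices to treat finitely many steps, since total variation on infinite sequences is the limit over prefixes.

Let $\ell_t$ be the log-likelihood ratio of the symbol sampled at step $t$. Given the history, $\ell_t$ lies in an interval of length $2\eta_t$, and $e^{-\ell_t}$ has mean 1. Hoeffding's lemma then bounds the conditional mean of $\ell_t$ by $\eta_t^2/2$.

With $X=\sum_t\eta_t^2$, we obtain $\sum_t\ell_t\le M+X/2$. Here $M$ is the final value of a martingale whose increments are at most $2\eta_t$ in absolute value. Hence
$$\mathrm{TV}(P,\tilde P)=\mathbb E_P\big(1-e^{-\sum_t\ell_t}\big)_+\le\mathbb E_P|M|+\mathbb E_P\min\{1,X/2\}.$$
Apply Theorem 2.1 and $\min\{1,X/2\}\le\sqrt X$. ∎

Let $E\subset I$ have at most $b$ elements. A layer *ignores* $E$ if it removes these positions from every softmax. We compare the true network with a modified one on the same text. Let $\delta^k_t$ be the distance between their hidden states for $t\notin E$, and set $\delta_t^k=0$ on $E$.

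**Lemma A.3 (One layer).** *If the modified layer $k$ ignores $E$ and $2\Lambda\sup_s\delta_s^{k-1}\le1$, then, entrywise,*
$$\delta^k\le\Gamma\big(\delta^{k-1}+A_k\mathbf 1_E+A_k\delta^{k-1}\big).$$

*Proof.* Fix $t\notin E$ and a head with true weights $a_s$. Write $\delta=\delta^{k-1}$. The modified weights $\tilde a$ are the normalization of $a'_s=a_se^{\xi_s}\mathbf 1_{s\notin E}$, where $|\xi_s|\le\Lambda(\delta_t+\delta_s)\le1$. Since $|e^\xi-1|\le2|\xi|$ for $|\xi|\le1$,
$$\|a-\tilde a\|_1\le2\|a-a'\|_1\le2\sum_{s\in E}a_s+4\Lambda\Big(\delta_t+\sum_sa_s\delta_s\Big).$$
The head output changes by at most $\|a-\tilde a\|_1+\Lambda\sum_sa_s\delta_s$. Average over heads and apply the Lipschitz bound for $\Phi$. ∎

**Lemma A.4 (All layers).** *Suppose the modified network ignores $E$ in layers $2,\dots,D$. Suppose also that, on every continuation, $\delta^1\le\Gamma u$ for a vector $u$ with $0\le u\le A_1\mathbf 1_E$. Then the laws of the first $\lfloor RL\rfloor$ generated symbols satisfy*
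$$\mathrm{TV}(P,\tilde P)\le CB\Gamma^D\,\mathbb E_P\|\Pi(\mathbf 1_E+u)\|_R.$$

*Proof.* Every entry of $A_k\mathbf 1_E$ is at most $\zeta=2bw/L$. Induction with Lemma A.3 gives $\sup_t\delta^k_t+\zeta\le(2\Gamma)^k\zeta$. By (1), the hypothesis of that lemma holds at each step.

Therefore $f^k=\mathbf 1_E+\delta^k$ satisfies $f^k\le\Gamma(\mathrm{Id}+A_k)f^{k-1}$ for $k\ge2$. It follows that $\delta^D\le\Gamma^D\Pi(\mathbf 1_E+u)$. Apply Lemma A.2 with $\eta_t=B\delta_t^D$. ∎

The expectation is under the true law, whatever $E$ is. We may thus average over $E$ on each continuation separately.

### A.3 Products of Diffuse Matrices

**Lemma A.5.** *Let $Q=A_p\cdots A_1$ be a product of any diffuse matrices, with $1\le p\le D$. For every integer $L\ge2$,*
$$\operatorname{avg}_i\Big(\sum_{t\le2RL}Q(t,i)^2\Big)^{1/2}\lesssim\sqrt{H_p(R)/L}.$$

*Proof.* Define $m_k(i,\tau)=\sum_{s\le\tau}(A_k\cdots A_1)(s,i)$, where the empty product is the identity. Rows sum to one, so
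$$\operatorname{avg}_i m_k(i,\tau)\le2\tau/L.\tag{2}$$
We split the range of $t$ and use the triangle inequality.

*Prompt positions.* We have $Q(t,i)\le\sup_{s\ge i}A_1(s,i)\le2w/L$. By (2), the positions $t\le L$ contribute at most $2\sqrt{w/L}$.

*Intermediate positions.* Take $\nu=2^j<\min\{2R,w^p\}$ with $j\ge0$, and let $t\in(\nu L,2\nu L]$. Put $\tau_k=L\nu^{k/p}$.

Expand $Q(t,i)$ over paths $i=s_0\le\dots\le s_p=t$. Since $s_0\le\tau_0$ and $s_p>\tau_p$, each path has a step $k$ with $s_{k-1}\le\tau_{k-1}$ and $s_k>\tau_k$. That step has weight at most $w/\tau_k$. The later steps, summed over $s_k$, have total weight at most one. Hence
$$Q(t,i)\le U_i:=\sum_{k=1}^p\frac w{\tau_k}\,m_{k-1}(i,\tau_{k-1}),
\qquad \operatorname{avg}_iU_i\le\frac{2pw}{L\nu^{1/p}}.$$
The sum of $Q(t,i)^2$ over this window is at most $U_i\,m_p(i,2\nu L)$. By Cauchy–Schwarz and (2), the window contributes at most
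$$\sqrt{8pw\nu^{1-1/p}/L}\le4\sqrt{pH_p(R)/L}.$$
There are at most $1+p\log_2w$ such windows.

*Late positions.* Positions $t>w^pL$ occur only if $2R>w^p$, in which case $w^p\le2H_p(R)$. Bounding each factor of each path gives
$$Q(t,i)\le\frac wt\Big(\sum_{L/2<s\le t}\frac ws\Big)^{p-1}\le\frac{w^p}t\Big(1+\log\frac{2t}L\Big)^{p-1}.$$
The squares sum over $t>w^pL$ to at most $C(1+\beta)^{2p-2}w^p/L$. ∎

The quantity $H_p(R)$ is nondecreasing in $p$, and $\|e_i\|_R=0$ for $i\in I$. Expanding $\Pi$ into products therefore gives, on every continuation,
$$\operatorname{avg}_i\|\Pi e_i\|_R\lesssim\sqrt{H_{D-1}(R)/L},\qquad
\operatorname{avg}_i\|\Pi A_1e_i\|_R\lesssim\sqrt{H_D(R)/L}.\tag{3}$$

### A.4 Proof of Theorem 4.1(1)

For $i\in I$, let every layer ignore $E=\{i\}$. The modified CoT does not depend on $g_i$. By transitivity, $y_L$ is uniform given the rest of the prompt. Every predictor thus has accuracy $1/n$ on the modified CoT.

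Lemma A.3 shows that Lemma A.4 applies with $u=A_1e_i$. Averaging over $i$ and the prompt, and using (3), proves the claim. ∎

### A.5 Proof of Theorem 5.2(1)

Abbreviate $H_p=H_p(R)$, and put $\varepsilon=d^{-1/2}$.

**Splitting the first layer.** Partition $I$ into consecutive blocks of length $b$, with at most one shorter block. For each query and first-layer head, mark the blocks that contain a selected variable. A variable occurs in at most two predicates, so at most ten blocks are marked.

On the columns in $I$, write $A_1=A^{\rm m}+A^{\rm u}$, where the summands are the head averages of the marked and unmarked weights. They satisfy two bounds:

- Row $t$ of $A^{\rm m}$ has sum at most $10bw/t$.
- Every entry of $A^{\rm u}$ is at most $12/L$. Indeed, a query at $t>L/2$ sees at least $L/2-10\ge L/4$ predicates without a selected variable, and their weights agree within a factor $e^\varepsilon\le3$.

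Multiplying on the left by a row-stochastic matrix preserves an entrywise bound. Combining this with (3) and $H_D\le w^D$ gives
$$\operatorname{avg}_i\|\Pi A^{\rm u}e_i\|_R\lesssim\sqrt{\min\{R,H_D\}/L}\le\sqrt{\min\{R,w^D\}/L}.\tag{4}$$

For the marked part, expand $\Pi$. The identity term contributes
$$\operatorname{avg}_i\|A^{\rm m}e_i\|_R\le\Big(\frac2L\sum_{t>L}\frac wt\cdot\frac{10bw}t\Big)^{1/2}\le\frac{Cw}L.$$
Every other term $Q$ is a product of between 1 and $D-1$ diffuse matrices. Apply Lemma A.5 with $2^jL$ in place of $L$, for each $j\ge0$:
$$\operatorname{avg}_i\|QA^{\rm m}e_i\|_R\le\frac2L\sum_{s>L/2}\frac{10bw}s\|Qe_s\|_R\lesssim\frac wL\sum_{j\ge0}\sqrt{\frac{H_{D-1}}{2^jL}}.$$
Since $w\le L$, we conclude that
$$\operatorname{avg}_i\|\Pi A^{\rm m}e_i\|_R\lesssim w/L+\sqrt{H_{D-1}/L}.\tag{5}$$

Both claimed bounds are trivial if $Bw>L$. We may therefore use $Bw/L\le\sqrt{Bw/L}$ below.

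**The ceiling $1/n$.** Repeat Section A.4, using the first bound in (3) together with (4) and (5).

**The ceiling $1/n'$.** Call a full block *good* if its actions, read from last to first, form a word in $\mathcal W$. Full blocks are good independently, with probability $|G'||G|^{-b}$. By Chebyshev's inequality, there are at least $cL$ good blocks except with probability $C/L$. Condition on this event and choose a good block $E$ uniformly.

Modify the network as follows. In each first-layer head, replace $v'(g_s)$ for $s\in E$ by its mean $\bar v$ over $E$. Let all later layers ignore $E$. The new values are averages of valid values, so they have norm at most one.

First-layer scores do not depend on the key's action. The law of the modified CoT is therefore the same for all words of $\mathcal W$ placed in $E$. Given the set of good blocks, the choice of $E$, and the rest of the prompt, this word is uniform on $\mathcal W$.

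Thus $y_L=\alpha\gamma\alpha'y_0$, where $\alpha,\alpha'$ are fixed and $\gamma$ is uniform on $G'$. By normality, $y_L$ is uniform on a $G'$-orbit. Every predictor has accuracy at most $1/n'$ on the modified CoT.

It remains to compare the two networks. At a position $t$ after $E$, a first-layer head output changes by
$$\Big\|\sum_{s\in E}a_{ts}\big(v'(g_s)-\bar v\big)\Big\|\le2\sum_{s\in E}\Big(a_{ts}-\min_{s'\in E}a_{ts'}\Big),$$
because the vectors $v'(g_s)-\bar v$ sum to zero and have norm at most 2. The right side is at most $2\sum_{s\in E}a_{ts}$, and at most $\varepsilon$ times this if $E$ is unmarked. So Lemma A.4 applies with
$$u=(A^{\rm m}+\varepsilon A^{\rm u})\mathbf 1_E.$$

There are at least $cL$ good blocks. By the triangle inequality and (3)–(5), the mean of $\|\Pi(\mathbf 1_E+u)\|_R$ over them is
$$\lesssim\sqrt{H_{D-1}/L}+w/L+\varepsilon\sqrt{H_D/L}.$$
Finally, $\varepsilon^2\le1/L\le1/w$. If $D\ge2$, then $H_D\le wH_{D-1}$, so the last term is at most the first. If $D=1$, it is at most the second. Lemma A.4 now gives the claim, with the exceptional probability $C/L$ absorbed into $\kappa$. ∎

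## B Constructions

### B.1 Preliminaries

Write $\lambda=\log d$ and $B'=B\lambda^C$. The exponents in factors $\lambda^{O(1)}$ below do not depend on this $C$, which is chosen last.

We may decrease $w$ to at most $d$, and then $R$ to at most $w^D$. Since $L<d$, the hypotheses on $L$ remain valid. Put $r=R^{1/D}\le w$.

Each generated symbol contains a *tag* and a *register* of $O(\log d)$ bits. The kernel $\pi$ implements any prescribed update of both, starting from the clause $(x_0,y_0)$. Scores lie in $\{0,\log w\}$ and depend only on the two symbols. Scores and values not specified below are zero. Each layer returns its head output, and hidden states lie in the unit ball of $\ell_1$. Thus $\Lambda=1$.

To *toss a coin on $\ell$* is to choose between two successor symbols, recording $+1$ or $-1$, with probabilities proportional to $e^{\pm B'\ell(h^D)}$. Here $\ell$ is a linear functional selected by the register, with coefficients in $[-1,1]$. The coin has mean $\tanh(B'\ell(h^D))$.

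The register can count outcomes and take majorities. Within each majority below, earlier outcomes affect neither scores nor values, so the coins are conditionally independent.

**Lemma B.1 (Majority).** *Let $\rho$ be odd and $x\ge0$. The majority of $\rho$ independent signs with means at least $\tanh x$ has mean at least $\frac16\min\{1,x\sqrt\rho\}$. It equals $-1$ with probability at most $2e^{-x\sqrt\rho}$.*

*Proof.* By monotonicity, assume all means equal $\mu=\tanh x$. Write $\rho=2j+1$. As a function of $\mu$, the mean of the majority vanishes at 0 and has derivative
$$\rho\binom{2j}j4^{-j}(1-\mu^2)^j\ge\sqrt\rho/3\qquad(0\le\mu\le\rho^{-1/2}).$$
The first claim follows from $\tanh x\ge\frac12\min\{1,x\}$.

Markov's inequality for the exponential of $-x$ times the sum bounds the error by $(\cosh x)^{-\rho}$. Since $y\mapsto\log\cosh\sqrt y$ is concave and vanishes at 0, this is at most $1/\cosh(x\sqrt\rho)$. ∎

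### B.2 Proof of Theorem 4.1(2)

The hypothesis reads $L\le B^2wr^{D-1}$. Let $K=\lfloor\min\{L,w/r\}\rfloor$ and $k=L/K$, and let $\rho$ be an odd integer in $[R,R+2]$. Then
$$wk\ge Lr,\qquad 1\le k\le2\max\{1,Lr/w\}\le2B^2\rho.\tag{6}$$
Fix a prompt of any length at most $L$. We first choose the model's weights at random.

**Items and buckets.** Encode each pair $(x,g)$ by $J=\lceil\log_2(d|G|)\rceil$ bits $b_1,\dots,b_J$. Associate with the predicate $(x,g,x')$ the $J$ *items* $(x',j,b_j)$. Testing the $2J$ possible items of a variable $x'$ reveals the next variable and action, or shows that the chain ends at $x'$. So it suffices to implement membership tests.

Hash the variables independently and uniformly into $K$ buckets. A predicate and its items belong to the bucket of $x'$. Let $S_a$ be the set of the prompt's items in bucket $a$, and put
$$N=10k\lambda J,\qquad\theta=\frac1{56\sqrt N},\qquad M=\lceil12\lambda/\theta^2\rceil.$$
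By the Chernoff bound, all $|S_a|\le N$ except with probability $d^{-5}$. Condition on such a hash.

The three stages below write $O(Lr^{D-1}+\rho KM+\rho LJ)=RL\lambda^{O(1)}$ symbols. A counter stops the model at this limit.

**Stage 1: Relay.** Regard the predicates of bucket $a$ as having tag $(0,a)$. For $j=1,\dots,D-1$ in order, write $\lceil kr^j\rceil$ symbols with tag $(j,a)$ for each $a$. The coins of Stage 2 will be tossed at symbols with tag $(D,a)$.

In layer $j$, a query tagged $(j,a)$ gives score $\log w$ to keys tagged $(j-1,a)$. In layer 1, the value of a predicate is the mean of the basis vectors of its items. In layer $j\ge2$, the value of a symbol tagged $(j-1,\cdot)$ is its hidden state.

We claim that, at a symbol tagged $(j,a)$ with $j\ge1$, the restriction of $h^j$ to the items of bucket $a$ equals
$$c\,\mathbf 1_{S_a}\quad\text{for some }c\ge\frac1{k\lambda^{O(1)}}.\tag{7}$$

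Every generated query weights all predicates of a bucket equally in layer 1. So every relayed vector, restricted to bucket $a$, is a nonnegative multiple of $\mathbf 1_{S_a}$. It remains to bound $c$.

A symbol tagged $(j,a)$ has position $t\le Lr^j\lambda^{O(1)}$. For $j=1$ we have $c\ge w/(J(wN+t))$, which suffices by (6). For $j\ge2$, the keys tagged $(j-1,a)$ receive total attention at least
$$\frac{wkr^{j-1}}{wkr^{j-1}+t}\ge\lambda^{-O(1)},$$
again by (6). Induction proves (7). The coefficient $c$ is determined by the prompt, the hash and the position.

**Stage 2: Sketch.** Choose independent uniform signs $f_m(\iota)$ for all $m\le M$ and all possible items $\iota$. For each pair $(a,m)$, toss $\rho$ coins on
$$\ell(h)=\sum_{\iota\text{ in bucket }a}f_m(\iota)h_\iota=c\,\Xi,\qquad\text{where }\Xi=\sum_{\iota\in S_a}f_m(\iota).$$
Let $\sigma_{a,m}$ be their majority. Then write $\rho$ *memory symbols* tagged $(a,m,\sigma_{a,m})$. In layer $D$, such a symbol has value $e_{(a,m,\sigma_{a,m})}$, on coordinates separate from the items.

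The function $\psi(\xi)=\mathbb E[\sigma_{a,m}\mid\Xi=\xi]$ is odd. By (6) and (7), $\sqrt\rho B'c\ge1/\sqrt N$ when $C$ is large. Lemma B.1 gives
$$\psi(\xi)\ge\tfrac16\min\{1,\xi/\sqrt N\}\qquad(\xi\ge0).$$

Let $\iota\in S_a$, and put $U=\Xi/\sqrt N$ and $v=|S_a|/N\le1$. Then $\mathbb EU^2=v$ and $\mathbb EU^4\le3v^2$. By symmetry and the inequality $\min\{|u|,u^2\}\ge u^2/2-u^4/54$,
$$\mathbb E[\sigma_{a,m}f_m(\iota)]=\frac{\mathbb E[\Xi\psi(\Xi)]}{|S_a|}\ge\frac{\sqrt N}{6|S_a|}\,\mathbb E\min\{|U|,U^2\}\ge\frac{\sqrt N}{6|S_a|}\cdot\frac{4v}9\ge4\theta.$$
For an item of bucket $a$ outside $S_a$, this expectation is zero by independence.

For fixed $a$, the pairs $(f_m,\sigma_{a,m})$ are independent over $m$. For an item $\iota$ of bucket $a$, define
$$\Theta(\iota)=\frac1M\sum_{m\le M}\sigma_{a,m}f_m(\iota).$$
Apply Hoeffding's inequality and a union bound over the $2dJ$ possible items. Except with probability $d^{-4}$, we have $\Theta\ge3\theta$ on all present items and $\Theta\le\theta$ on all absent ones.

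**Stage 3: Read.** To test an item $\iota$ of bucket $a$, give score $\log w$ in layer $D$ to that bucket's memory symbols. They receive total attention $q\ge\lambda^{-O(1)}$, because $w\rho M\ge wkR\ge LR$. Toss $\rho$ coins on
$$\ell(h)=\frac12\sum_{m,\sigma}\big(\sigma f_m(\iota)-2\theta\big)h_{(a,m,\sigma)}=\frac q2\big(\Theta(\iota)-2\theta\big).$$
The sign of $\ell$ indicates membership, and $|\ell|\ge q\theta/2$. By (6), $\sqrt\rho B'|\ell|\ge6\lambda$ when $C$ is large. So the majority errs with probability at most $2d^{-6}$.

The model follows the chain with at most $2J(L+1)$ tests, keeping the current variable and state in its register. Its total failure probability is $O(d^{-4})$.

Average over prompts and sum over all lengths up to $L$. Some fixed hash and signs make this sum at most $1/d$. ∎

### B.3 Proof of Theorem 5.2(2)

We give one construction for each summand of $L_{\rm ab}$. Replacing $B$ by $3B$ then covers the sums.

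**Case 1: $D\ge2$ and $L\le B^2H_{D-1}(R)$.** Give the first layer zero scores and zero values, and run Section B.2 in layers $2,\dots,D$. This model is matching and outputs $y_L$. Since $B^2H_{D-1}(R)\ge Bw$, it also covers $L\le Bw$ when $D\ge2$.

**Case 2: $D=1$ and $L\le Bw$.** Decrease $w$ so that $2\le w\le L$. Write $2L$ padding symbols with value $e_{\rm pad}$, and give the predicate $(x,g,x')$ the value $(e_x+e_g)/2$. A query for $x'$ gives score $\log w$ to the predicate with input variable $x'$. A blank query gives score zero to everything. This head is matching.

Let $\mathcal U$ be a subset of $\mathcal X$ or of $G$. Let $N$ count the predicates whose output variable, respectively action, lies in $\mathcal U$, with the matched predicate counted $w$ times. Then $N\in[0,2L]$. For $\vartheta\in[0,2L]$,
$$\sum_{u\in\mathcal U}h_u-\frac\vartheta{4L}h_{\rm pad}=\frac{N-\vartheta}{2Z},$$
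where $Z$ is the softmax normalizer. The model will write $O(L\lambda^2)$ symbols, so $Z=O(L\lambda^2)$. Since $Bw\ge L$, one coin gives the sign of $N-\vartheta$ with error at most $2d^{-6}$ whenever $|N-\vartheta|\ge w/16$.

Bisect $[0,2L]$ until the interval has length at most $w/16$. Unless one of these errors occurs, $N$ stays within $w/16$ of the interval, so the midpoint estimates $N$ within $3w/32$. Do this once with the query for $x'$ and once with the blank query.

The true counts differ by $w-1\ge w/2$ if a matched predicate exists and is counted, and by zero otherwise. Thresholding the estimated difference at $w/4$ distinguishes these cases.

Taking $\mathcal U=\mathcal X$ detects the end of the chain. The sets given by the binary digits of a variable, and the singletons of $G$, reveal the next variable and action. Each hop uses $O(\lambda^2)$ coins, and a union bound completes this case.

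**Case 3: $L\le B^2R$.** Recall that $R=r^D\le w^D$. Write $L$ padding symbols. These and the predicates form stage 0, with first-layer values $e_{\rm pad}$ and $e_g$ respectively. For $1\le j<D$, write $\lceil Lr^j\rceil$ symbols of stage $j$. All later symbols form stage $D$, and there will be $O(RL\lambda)$ of them.

In layer $j$, queries of stage $j$ give score $\log w$ to all of stage $j-1$. For $j\ge2$, symbols of stage $j-1$ use their hidden states as values. The first layer is matching, with no variables selected.

Since $w\ge r$, each stage gives the previous one total attention at least $\lambda^{-O(1)}$. Let $N_g$ count the occurrences of $g$ in the prompt. At stage $D$ we then have
$$h^D=c\Big(\sum_gN_ge_g+Le_{\rm pad}\Big),\qquad c\ge\frac1{L\lambda^{O(1)}}.$$
For a half-integer $\vartheta\in(0,L)$, toss coins on
$$h_g-\frac\vartheta Lh_{\rm pad}=c(N_g-\vartheta).$$
Take the majority of an odd number $\rho\in[RL,RL+2]$ of them. Since $\sqrt\rho B\ge L$, Lemma B.1 shows that it gives the sign of $N_g-\vartheta$ with error at most $2d^{-6}$.

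Binary search finds all the counts $N_g$ with $O(\lambda)$ majorities. The counts determine $g_L\cdots g_1$ modulo $G'$, and hence the $G'$-orbit of $y_L$. ∎
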